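# The Chvátal rank of a cardinality constraint on the circuit polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We intersect the circuit polytope of $K_n$ with the constraint $x(E)\le k$ and ask how many rounds of Chvátal–Gomory cuts restore integrality. For large $n$ and $4\le k\le n/2$, the answer lies between $\Omega(n^2+kn^2/\log(n/k))$ and $O(kn^2)$. It is therefore $\Theta(n^2)$ already for $k=4$, and $\Theta(n^3)$ for $k=\lfloor n/2\rfloor$. The lower bound persists if all valid inequalities with integer coefficients of absolute value at most $2^{cn^2}$ are added first, where $c>0$ is an absolute constant.

**Key words.** cardinality constrained circuit problem – circuit polytope – Chvátal rank

## 1. Introduction

An instance of the cardinality constrained circuit problem (CCCP) consists of edge costs on the complete graph $K_n=(V,E)$ and an integer $k$. We seek a cheapest circuit with at most $k$ edges. Bauer, Linderoth and Savelsbergh [3] approach the problem by combining facets of the circuit polytope [2] with the cardinality constraint. They add four classes of facets of their own: the cardinality-path, $k$-partition, maximal set and cardinality-tree inequalities. One of their aims is to find out how much knowledge of two polyhedra helps with their intersection. Their experiments suggest that the cardinality constraint makes the problem much harder.

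We prove a limit on this approach. Suppose that we have a *complete* description of the circuit polytope, all the inequalities of [3], and every other valid inequality with integer coefficients of up to $cn^2$ bits. For large $n$ and $4\le k\le n/2$, we show that $\Omega(n^2+kn^2/\log(n/k))$ rounds of Chvátal–Gomory cuts are still needed to reach the integer hull. Starting from the basic formulation, $O(kn^2)$ rounds suffice. When $k$ is fixed or proportional to $n$, all this knowledge therefore saves at most a constant factor. In the second case the rank has order $|E|^{3/2}$, although the relaxation may be an integral polytope cut by one inequality.

Facets of related polytopes are given by Kovalev et al. [10] for triangles and by Kaibel and Stephan [9] for general sets of admissible lengths. We know of no published lower bound on the Chvátal rank for the CCCP.

For other classical problems, Chvátal, Cook and Hartmann [6] prove rank lower bounds, none of which exceeds the number of variables. Rothvoß and Sanità [12] obtain rank $\Omega(N^2)$ in $[0,1]^N$ by adding a fractional vertex to a knapsack polytope with large random weights. We use their method of following a line segment through successive closures. The new difficulty is that our polytope is prescribed. A hard arithmetic structure with $\Omega(n^2)$ variables must be found on $n$ nodes, using only short circuits.

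Eisenbrand and Schulz [8] bound the rank of any polytope in $[0,1]^N$ by $O(N^2\log N)$, and Del Pia [7] improves this to $O(N^2)$. Our upper bound is an adaptation of their arguments. The contribution of this paper is the lower bound.

Our constructions borrow three further ideas. Newman [11], following a construction of Speyer, encodes repeated doubling in a two-dimensional complex and then folds the complex onto few nodes. Ajaykrishnan et al. [1] make a short path repeat a choice by gluing binary trees together. Strict convexity, used to exclude unwanted configurations, goes back to Behrend [4].

Section 2 states the results. Section 3 constructs a linear system that has no small approximate integer solution, and turns a suitable representation of it into a rank bound. Section 4 gives two such representations by faces of the circuit polytope. The upper bound is proved in the appendix.

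## 2. Relaxations of the cardinality constrained circuit polytope

We work with edge variables and identify a circuit $C$ with its incidence vector $\chi^C$. For a graph $H$, let $P(H)$ be the convex hull of its circuits. Write $P_C^n=P(K_n)$, and let $P_C^{n,k}$ be the convex hull of the circuits of $K_n$ with at most $k$ edges. Logarithms are binary.

The *closure* of a rational polytope $Q$ is
$$Q'=\{x:\ ax\le\lfloor\max\nolimits_{z\in Q}az\rfloor\text{ for all integral }a\}.$$
Let $Q^{(t)}$ denote the $t$-fold closure. The *rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the integer hull $Q_I$. Taking closures preserves inclusions.

For $\Delta\ge1$, let $R^{n,k}_\Delta$ consist of the points of $P_C^n$ that satisfy every inequality $ax\le\beta$ valid for $P_C^{n,k}$ with $a$ integral and $\|a\|_\infty\le\Delta$. One of these inequalities is $x(E)\le k$, so the integer hull of $R^{n,k}_\Delta$ is $P_C^{n,k}$.

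**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $4\le k\le n/2$ and $\Delta=2^{cn^2}$. Every rational polytope $Q\supseteq R^{n,k}_\Delta$ with $Q_I=P_C^{n,k}$ has rank at least*
$$c\,n^2\left(1+\frac{k}{\log(n/k)}\right).$$

**Theorem 2.** *For $k\ge1$, every rational polytope contained in $\{x\in[0,1]^N:\sum_i x_i\le k\}$ has rank $O(kN)$.*

Written in edge variables and multiplied by 2, all inequalities of [3] have integer coefficients of size $O(n)$. Both theorems therefore apply to the following relaxations.

**Corollary 1.** *Let $Q$ be either $P_C^n\cap\{x(E)\le k\}$ or the linear relaxation of the edge formulation of [3], strengthened by any of the valid inequalities of [3]. The rank of $Q$ is $\Theta(n^2)$ for every fixed $k\ge4$. For every fixed $\alpha>0$, it is $\Theta(n^3)$ when $\alpha n\le k\le n/2$.*

The polytope $P_C^{n,k}$ is full-dimensional [3, Theorem 1], and it differs from $R_\Delta^{n,k}$ by Theorem 1. This gives a second consequence.

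**Corollary 2.** *For $n\ge n_0$ and $4\le k\le n/2$, the polytope $P_C^{n,k}$ has a facet for which every defining inequality with integer coefficients has a coefficient of absolute value greater than $2^{cn^2}$.*

For fixed $k$, the order of the exponent is best possible by Hadamard's inequality.

## 3. From linear systems to rank bounds

### 3.1. A banded system

Let $e_1$ be the first unit vector.

**Lemma 1.** *There is a constant $0<\rho<1$ such that, for every sufficiently large multiple $M$ of 6, some nonsingular $A\in\{0,\pm1\}^{M\times M}$ has the following properties. Its first row is $e_1^T$, it has $A_{hh'}=0$ for $|h-h'|>3$, and*
$$\|Ay-\tau e_1\|_1\ge\min\{\rho M,\ |\tau|/2\}\tag{3.1}$$
*for all $y\in\mathbb Z^M$ and all integers $\tau$ with $|\tau|\le2^{\rho M}$.*

*Proof.* Put $J=M/3$ and write $y=(t_1,u_1,v_1,\dots,t_J,u_J,v_J)$, with $t_0=u_0=0$. Consider the $2^{M/6}$ vectors $b\in\{0,1\}^J$ with $b_j=0$ for odd $j$. For each of them, let rows $3j-2$, $3j-1$ and $3j$ of $A$ be the forms
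$$t_j-t_{j-1},\qquad u_j+v_j-u_{j-1}-b_jt_j,\qquad u_j-v_j.$$
This matrix has the required first row and band. It is block triangular with diagonal blocks of determinant $\pm2$.

Suppose that $(y,\tau)$ violates (3.1), and put $r=Ay-\tau e_1$. Then $\tau\ne0$, the $t_j$ are determined by $\tau$ and $r$, and $1/2<t_j/\tau<3/2$. With $r'_j=r_{3j-1}+r_{3j}$, we have $2u_j=u_{j-1}+b_jt_j+r'_j$. By induction, $|u_j|\le2|\tau|$ and
$$2^Ju_J=\sum_{j=1}^J2^{j-1}(b_jt_j+r'_j).$$
Each number $2^j|t_j|$ with $j$ even exceeds the sum of the earlier such numbers. Hence $b$ is determined by $(\tau,u_J,r)$.

Since $\|r\|_1\le\rho M$, the number of these triples is at most
$$15\cdot2^{2\rho M}\binom{2M+\lfloor\rho M\rfloor}{\lfloor\rho M\rfloor}\le15\,(12e/\rho)^{\rho M}.$$
For small $\rho$ and large $M$, this is less than $2^{M/6}$. Some $b$ therefore admits no violation. □

### 3.2. Models

Let $F$ be a face of $P(H)$, and mark two edges of $H$. A circuit in $F$ is *bad* if it contains both marked edges, and *good* otherwise. Choose a good circuit $C^-$, a bad circuit $C^+$ and a convex combination $\bar x$ of good circuits. Put $d=\chi^{C^+}-\chi^{C^-}$. These data form a *model of $A$ of strength $\gamma$* if the following conditions hold.

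**(M1)** Some linear function is constant on the good circuits and takes another value on $C^+$.

**(M2)** For every integral $a$, with $\beta$ the maximum of $ax$ over the good circuits, there is a $y\in\mathbb Z^M$ such that
$$\beta-a\bar x\ \ge\ \frac{\gamma}{M}\,\|Ay-(ad)e_1\|_1.$$

**Lemma 2.** *Fix $\alpha>0$, let $n$ be sufficiently large, and let $4\le k\le n/2$. Suppose that a matrix from Lemma 1 with $\alpha n^2\le M\le n^2$ has a model of strength $\gamma$, where $\alpha\le\gamma\le n$. Suppose also that $H$ has at most $n/2$ nodes and that the circuits in $F$ have at most $\lfloor k/2\rfloor+1$ edges. For $\Delta=2^{\rho M/4}$, the rank of $R=R^{n,k}_\Delta$ exceeds $\rho^2\gamma M/10$.*

*Proof.* Subdivide each marked edge with $\lceil k/2\rceil-1$ new nodes. This preserves (M1) and (M2). Good circuits now have at most $k$ edges, and bad circuits have more. The graph has at most $n$ nodes, so we may regard $F$ as a face of $P_C^n$. Define
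$$x(\varepsilon)=\tfrac12(\bar x+\chi^{C^-})+\varepsilon d.$$
For $0<\varepsilon\le1/2$, this point lies in $F$. It does not lie in $P_C^{n,k}$, because it would then be a convex combination of good circuits, contrary to (M1).

For integral $a$, let $\beta(a)$ be the maximum of $ax$ over $P_C^{n,k}$, and write $\tau=ad$. Put $B=2^{\rho M}$ and $\kappa=\rho\gamma/2$. By (M2) and (3.1),
$$\beta(a)-ax(0)\ge\min\{\kappa,\ \gamma|\tau|/(4M)\}\qquad\text{if }|\tau|\le B.\tag{3.2}$$
Let $\varepsilon_0=B^{-1/3}$. For large $n$ we have $\varepsilon_0\le\gamma/(4M)$, and so
$$ax(\varepsilon)\le\beta(a)\qquad\text{if }0<\varepsilon\le\varepsilon_0,\ \ \tau\le B\ \text{ and }\ \varepsilon\tau\le\kappa.\tag{3.3}$$
This follows from (3.2) when $\tau>0$ and is immediate when $\tau\le0$.

If $\|a\|_\infty\le\Delta$, then $|\tau|\le2nB^{1/4}$. For large $n$, (3.3) thus applies with $\varepsilon=\varepsilon_0$. Hence $x(\varepsilon_0)\in R$.

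Put $\varepsilon_t=\varepsilon_0(1+1/\kappa)^{-t}$. We show by induction that $x(\varepsilon_t)\in R^{(t)}$ as long as $\varepsilon_t\ge B^{-2/3}$. Suppose that $x(\varepsilon_t)$ violates the cut with normal $a$ derived from $R^{(t-1)}$. The right-hand side of this cut is at least $\beta(a)$ and exceeds $ax(\varepsilon_{t-1})-1$. Therefore
$$ax(\varepsilon_t)>\beta(a)\qquad\text{and}\qquad(\varepsilon_{t-1}-\varepsilon_t)\tau<1.$$
The second inequality says that $\varepsilon_t\tau<\kappa$. It follows that $\tau<\kappa B^{2/3}\le B$, and the first inequality contradicts (3.3).

Finally, $\varepsilon_t\ge B^{-2/3}$ for all $t\le(\kappa/3)\ln B$, and $(\kappa/3)\ln B>\rho^2\gamma M/10$. □

*Remark.* The first formulation in [3] also has integer node variables, equal to $x(\delta(v))/2$. After these are eliminated, its cuts have half-integral normals $a$ that take integer values on circuits. Applying (3.2) to $2a$ only halves $\kappa$ and $B$. The lower bound therefore holds for that formulation as well, with a smaller constant.

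## 4. Models from faces of the circuit polytope

We repeatedly use the fact that a face of a face is a face.

### 4.1. The triangle model

**Lemma 3.** *Every matrix $A$ from Lemma 1 has a model of strength $\Omega(1)$ with $O(\sqrt M)$ nodes, in which all circuits of $F$ are triangles.*

*Proof.* We build a graph $H_0$ with $O(M)$ nodes, verify (M1) and (M2) for its triangles, and then fold it.

*Step 1: the graph.* Take a path $v_1\dots v_M$. At each $v_h$, attach an oriented 3-cycle $\ell_h$ with two new nodes. Associate with row $h$ the following closed walk. It follows the path from $v_{\max(1,h-3)}$ to $v_{\min(M,h+3)}$ and returns. On the outward trip, it goes around $\ell_{h'}$ forward if $A_{hh'}=1$ and backward if $A_{hh'}=-1$.

Attach a triangulated disc along each walk. For a walk $p_1\dots p_q$, use new nodes $r_1,\dots,r_q,z$ and the triangles $p_ip_{i+1}r_i$, $p_{i+1}r_ir_{i+1}$ and $r_ir_{i+1}z$, with indices modulo $q$.

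Let $H_0$ be the graph of the barycentric subdivision of this complex. Its nodes are the simplices, and two nodes are adjacent if one contains the other. Dimension gives a proper coloring with colors $0,1,2$. The triangles of $H_0$ are exactly the small triangles of the subdivided discs.

Orient the edges from color $i$ to color $i+1$ modulo 3. Then $\chi^T$ is the boundary of the triangle $T$ for one of its two orientations. Let $U_h$ be the signed incidence vector of the subdivided cycle $\ell_h$. Orienting each disc coherently gives signs $\epsilon_T$, opposite on adjacent triangles of the disc, such that
$$\sum_{T\text{ in disc }h}\epsilon_T\chi^T=\sum_{h'}A_{hh'}U_{h'}.\tag{4.1}$$

*Step 2: conditions (M1) and (M2).* Choose a triangle $C^+$ of sign $+1$ in disc 1, and mark two of its edges. All other triangles are good. Let $\nu=O(M)$ be their number, let $\bar x$ be their average, and let $C^-$ be one of them.

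Every interior edge of a disc lies in exactly two triangles. A linear dependency among the $\chi^T$ must therefore have coefficients $\mu_h\epsilon_T$ on disc $h$. By (4.1), $\mu^TA=0$, so $\mu=0$. The triangles are thus linearly independent, which proves (M1).

Given $a$ and $\beta$ as in (M2), obtain $\tilde a$ by subtracting $\beta$ on all edges between colors 0 and 1. Put $s_T=\beta-a\chi^T\ge0$ for good $T$. Then $\tilde a\chi^T=-s_T$ and $\tilde a\chi^{C^+}=ad-s_{C^-}$. With $y_h=\tilde aU_h$, equation (4.1) gives
$$\|Ay-(ad)e_1\|_1\le2\sum_{T\text{ good}}s_T=2\nu(\beta-a\bar x).$$
This is (M2) with strength $M/(2\nu)=\Omega(1)$.

*Step 3: folding.* Each disc has bounded size and is attached along a bounded part of the path. We can therefore number the nodes of $H_0$ so that adjacent nodes differ by at most a constant $w$.

In a square grid of side $O(\sqrt M)$, take the lattice path that runs back and forth along rows $0,3,6,\dots$, with at least as many points as $H_0$ has nodes. Two of its points at $\ell_\infty$-distance at most 2 are at most four steps apart. Replace each point $(i,j)$ by $(i,j,-i-j)$, and insert the coordinatewise maximum between consecutive triples. The resulting sequence $\pi^1,\pi^2,\dots$ has three properties:

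1. Every triple has sum 0 or 1.
2. Consecutive triples differ in one coordinate.
3. Triples at $\ell_\infty$-distance at most 2 are $O(1)$ apart in the sequence.

Assign the triple $\pi^{\lceil i/w\rceil}$ to node $i$. The *level* of a node is the coordinate of its triple indexed by its color. By property 2, the levels of a triangle of $H_0$ form one of the triples, so their sum is 0 or 1. Likewise, every edge has an end whose triple contains both levels of the edge in the corresponding coordinates. Call this the triple of the edge.

Let $K$ be a large constant. Obtain $H$ by identifying nodes that have the same color, the same level and the same number modulo $K$. Then $H$ has $O(\sqrt M)$ nodes.

Consider either two edges of $H_0$ with the same image, or three edges whose images form a triangle with level sum 0 or 1. In the first case, their triples are within distance 1 of each other. In the second case, each triple is within distance 1 of the level vector of the triangle. By property 3, if $K$ is large enough, the numbers of all the ends differ by less than $K$. Ends with the same image must then coincide.

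Consequently, folding is a bijection on edges, and the triangles of $H_0$ correspond exactly to the triangles of $H$ with level sum $S\in\{0,1\}$.

It remains to show that these triangles span a face. The equation $x(E(H))=3$ defines the face of $P(H)$ spanned by all triangles. Give an edge with levels $l,l'$ the weight
$$2ll'+\tfrac12(l^2-l+l'^2-l').$$
A triangle then has weight $S(S-1)\ge0$, with equality exactly when $S\in\{0,1\}$. □

### 4.2. Encoding tables by short circuits

A triangle checks only one small part of the system. To gain a factor of nearly $k$, we let each circuit check many rows at once. We first develop the necessary encoding.

**Lemma 4.** *Let $D$ be a simple digraph with a nonempty set of required nodes and $p$ forbidden pairs of arcs. Call a directed cycle admissible if it visits all required nodes and contains no forbidden pair. There are a graph $H$ with $2|V(D)|+6p$ nodes and a face of $P(H)$ whose circuits correspond bijectively to the admissible cycles. Under this correspondence, an arc that lies in $j$ pairs is replaced by a fixed path of $6j+2$ edges, whose first edge belongs to the path of no other arc.*

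*Proof.* For each forbidden pair $\{e,f\}$, add nodes $u,v,w$ and arcs $uv,vu,vw,wv$. Reroute $e$ through $u,v,w$ and $f$ through $w,v,u$. An arc in several pairs passes through its gadgets in succession.

A cycle that visits the required nodes and $v$ must contain $uvw$ or $wvu$. Consider the cycles that, in every gadget, visit $v$ whenever they visit $u$ or $w$. Such a cycle leaves each gadget on the route by which it entered, and cannot use both routes. These cycles correspond to the admissible cycles of $D$.

Now replace every node $z$ by an edge $z^-z^+$, and every arc $z_1z_2$ by the edge $z_1^+z_2^-$. Directed cycles correspond to circuits that satisfy all the valid inequalities $x(\delta(z^\pm))\ge2x_{z^-z^+}$ with equality. Visiting the required nodes defines a smaller face. On that face, the inequalities $x_{v^-v^+}\le x_{u^-u^+}$ and $x_{v^-v^+}\le x_{w^-w^+}$ are valid for every gadget. Setting them to equality gives the desired face. □

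For $m\ge1$ and $L\ge2$, an *$(m,L)$-system* consists of:

- $O(m)$ *small variables* with bounded domains;
- $O(m)$ *relations*, each on a bounded number of small variables;
- two *addresses* $g_0,g_1\in\{0,\dots,mL^2-1\}$, subject to $g_0=g_1+o$, where $o\in\{0,1\}$ is a small variable;
- $O(m)$ *tables*, each listing the allowed pairs of values for one small variable and one address.

The tables may have $\Theta(m^2L^2)$ entries in all. The next lemma stores them on $O(mL)$ nodes.

**Lemma 5.** *For every $(m,L)$-system, there are a graph $H$ with $O(mL)$ nodes and a face of $P(H)$ whose circuits correspond bijectively to the solutions, with the following properties.*

*(i) Each circuit in the face has $O(m\log L)$ edges.*

*(ii) Its incidence vector is a sum of integer vectors: one for each relation or table, depending only on the values occurring in that relation or table, and one depending only on $(g_0,g_1)$.*

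*(iii) Each allowed pair of each table has its own edge, which is used exactly when that pair occurs.*

*Proof. Step 1: binary constraints.* Write $g_r=s_rL^2+u_rL+v_r$, with $0\le s_r<m$ and $0\le u_r,v_r<L$. Number the tables of address $g_r$ by $1,\dots,m_r$, and put $J=m+m_0+m_1$. Introduce the following variables:

- the digits $u_r,v_r$ and two carry bits $o',o''$;
- bits $q_{r,j}$ for $0\le j\le J$, equal to 1 exactly when $j\le s_r$;
- variables $v_{r,j}$ for $1\le j\le J$, equal to $v_r$ if $q_{r,j}=0$ and to a new symbol $*$ otherwise;
- the pair $(X,u_r)$ for each table on $X$ and $g_r$.

The bits are governed by $1=q_{r,0}\ge q_{r,1}\ge\cdots$ and $q_{r,m}=0$. The equation $g_0=g_1+o$ becomes
$$v_1+o=v_0+Lo',\qquad u_1+o'=u_0+Lo'',\qquad q_{0,j}=q_{1,j-o''}\quad(1\le j\le J).$$
Thus everything except the tables is expressed by $O(m)$ relations of bounded arity, each with $O(L)$ allowed tuples. We may assume that every variable occurs in a relation. Replace each relation by a new variable ranging over its tuples, joined by a binary constraint to each component. We obtain $O(m)$ binary constraints on domains of size $O(L)$.

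*Step 2: the digraph.* Encode the values of each variable as binary words of the least possible common positive length. A *tree* for the variable is the complete binary tree of that depth, directed away from its root or toward it.

For a binary constraint on $X$ and $Y$, form a *stage* from an out-tree for $X$ and an in-tree for $Y$. Add an arc between the corresponding leaves for each allowed pair. The two roots are the entry and exit of the stage.

For table $i$ of address $g_r$, with small variable $X$, the stage consists of an out-tree for $(X,u_r)$, whose root is the entry, and a separate exit node. The tables of $g_r$ share in-trees $T_{r,j}$ for the variables $v_{r,j}$. For each allowed pair $(\xi,\,sL^2+uL+v)$, add an arc from the leaf $(\xi,u)$ of table $i$ to the leaf $v$ of $T_{r,i+s}$. For $0\le s<m$, also add an arc from the root of $T_{r,i+s}$ to the exit of table $i$. Arcs of both kinds are said to have *shift* $s$.

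Join all stages in a ring, by an arc from each exit to the next entry. Require all entries and exits.

To *couple* two trees of the same variable, we forbid, for each inner node $w$ and bit $b$, the pair consisting of the arc between $w$ and $wb$ in the first tree and the arc between $w$ and $w(1-b)$ in the second. Two root–leaf paths avoid these pairs exactly when they have the same leaf. Couple the unshared trees of each variable in a chain, and couple each shared tree to one unshared tree of its variable.

There are $O(mL)$ nodes and forbidden pairs, and each arc lies in at most three pairs.

*Step 3: the face.* An admissible cycle traverses every unshared tree. It therefore gives consistent values to all variables and satisfies the binary constraints. It also traverses $m_r$ distinct trees $T_{r,j}$. No arc enters a leaf $*$, so each of these trees has $j>s_r$ and is entered at the leaf $v_r$.

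The indices of these trees sum to at least $\sum_{i=1}^{m_r}(i+s_r)$. Hence the $2m_r$ arcs on which the cycle enters and leaves them have total shift at least $2m_rs_r$. By the Cauchy–Schwarz inequality,
$$\sum(\text{shift})^2\ \ge\ 2m_rs_r^2=2m_r\sum_{j=1}^J(2j-1)q_{r,j},\tag{4.2}$$
with equality exactly when every one of these shifts is $s_r$.

Each bit $q_{r,j}$ is the incidence variable of an arc, so (4.2) is linear. Apply Lemma 4 and pass to the face on which (4.2) is tight for $r=0,1$. There, table $i$ is routed through $T_{r,i+s_r}$ to its own exit, along the arc belonging to the pair $(X,g_r)$. The cycle thus describes a solution. Conversely, every solution gives exactly one such cycle.

Properties (i) and (iii) follow from Lemma 4. For (ii), group the stages by their origin. Those coming from an original relation depend only on its values. The route of a table, together with the stages defining its variable $(X,u_r)$, depends only on $(X,g_r)$. Everything else depends only on the addresses. □

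### 4.3. The parallel model

**Lemma 6.** *Let $m$ be a positive multiple of 42, let $L\ge2$, and put $M=m^2L^2$. Every $M\times M$ matrix $A$ from Lemma 1 has a model of strength $m/32000$ with $O(mL)$ nodes, in which the circuits of $F$ have $O(m\log L)$ edges.*

*Proof. Step 1: the system.* Put $G=mL^2$, and define segments
$$S_i=\{(i-2)m+1,\dots,(i-1)m\},\qquad 0\le i<2G.$$
An address pair *loads* $S_{2g_0}\cup S_{2g_1+1}$. The $2G-1$ address pairs load precisely the unions of two consecutive segments. The *null pair* $g_0=g_1=0$ loads only nonpositive integers.

The *position* of an integer is its residue modulo $2m$, taken in $\{1,\dots,2m\}$. Arithmetic on positions is cyclic. Let $h(p)$ be the loaded integer at position $p$. It determines, and is determined by, $g_0$ if $p\le m$ and $g_1$ otherwise.

A *pattern* is a map $\sigma:\{-3,\dots,3\}\to\{0,\pm1\}$. Row $h$ of $A$ has the nonzero pattern $\sigma(l)=A_{h,h+l}$, where entries outside the matrix are zero. The row is *visible* if $h-3,\dots,h+3$ are all loaded. Every row is visible for some address pair, and row 1 only for $(g_0,g_1)=(1,0)$.

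For each position $p$, introduce patterns $\sigma_p,\omega_p$ and a bit $z_p$. Also introduce the pair $(\sigma_p,o)$ as a small variable, tied to its components by a relation. Impose two further relations and two tables:

**(R1)** $\omega_p\in\{\sigma_p,-\sigma_p\}$.

**(R2)** At most one of $\omega_{p-3},\dots,\omega_{p+3}$ is nonzero, and $z_p=1$ if and only if $\omega_{p-l}(l)=1$ for some $l$.

**(T1)** A table on $z_p$ and the address determining $h(p)$, with all pairs allowed.

**(T2)** A table on $(\sigma_p,o)$ and $g_0$. A pair is allowed if $\sigma_p=0$, or if $g_0=0$, or if $h(p)$ is a visible row with pattern $\sigma_p$.

Let $F$ be the face supplied by Lemma 5.

*Step 2: switches.* Call $p$ *active* if $\sigma_p\ne0$. An active position is *on* if $\omega_p=\sigma_p$, and *off* otherwise. By (R2), the windows $\{p-3,\dots,p+3\}$ of active positions are disjoint.

Switch an active position $p$ with pattern $\sigma$ from off to on. This changes $z_{p+l}$ by $\sigma(l)$. It affects only (R1) at $p$, and (R2) and (T1) in the window of $p$. In these instances of (R2), all patterns other than $\omega_p$ vanish. By Lemma 5(ii), the incidence vector changes by
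$$f_{p,\sigma}+\sum_{l=-3}^3\sigma(l)\,Z_{h(p+l)}.\tag{4.3}$$
Here $f_{p,\sigma}$ depends only on $p$ and $\sigma$. The integer vector $Z_h$ is the change in the vector of (T1) at the position of $h$, when $h$ is loaded and the bit goes from 0 to 1. In particular, (4.3) does not depend on the other switches.

Write $d_h$ for (4.3) when $h(p)=h$ is a visible row, and $d^0_{p,\sigma}$ for (4.3) at the null pair. Let $\bar h$ be the integer in $S_0\cup S_1$ with the same position as $h$, and put $U_h=Z_h-Z_{\bar h}$. If row $h$ has position $p$ and pattern $\sigma$, then
$$d_h-d^0_{p,\sigma}=\sum_{h'}A_{hh'}U_{h'}.\tag{4.4}$$

Let $\sigma^*$ be the pattern of row 1. Its only nonzero entry is $\sigma^*(0)=1$. At position 1, mark the edge of the pair $(1,1)$ in (T1) and the edge of the pair $((\sigma^*,1),1)$ in (T2). A circuit is then bad exactly when row 1 is visible and position 1 is active and on. Let $C^-$ and $C^+$ be the circuits with $(g_0,g_1)=(1,0)$ in which only position 1 is active, and is off and on, respectively. Then $d=d_1$.

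*Step 3: condition (M1).* Let $y^*=A^{-1}e_1$, extended by zero outside $\{1,\dots,M\}$. Give the edge of a pair in (T1) with $z_p=1$ the weight $y^*_{h(p)}$. A pair in (T2) that occurs in a solution determines both addresses, so we may give its edge the weight
$$-\sum_{l:\,\sigma_p(l)=-1}y^*_{h(p+l)}.$$
All other edges have weight zero.

A position that is off now contributes zero in total. A position that is on contributes $\sum_l\sigma_p(l)y^*_{h(p+l)}$. This is zero at the null pair and equals $(Ay^*)_{h(p)}$ otherwise. Hence good circuits have weight 0 and bad circuits have weight 1.

*Step 4: condition (M2).* Fix the addresses and the patterns $\sigma_p$ of a solution in which row 1 is not both visible and active. Setting the switches in all possible ways gives a *cube* of good circuits. If its center is $z$ and its switch vectors are $f_1,\dots,f_j$, then
$$\beta-az\ge\tfrac12\sum_i|af_i|.\tag{4.5}$$

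We form a list of cubes. Assign each row $h\ge2$ to an address pair for which it is visible, and group these rows by that pair and by $h$ modulo 7. Since 7 divides $2m$, the rows of a group can be active together. This gives at most $14G$ cubes.

Next, for each nonzero pattern $\sigma$ and each residue modulo 7, take the cube at the null pair in which exactly the positions with that residue are active, all with pattern $\sigma$. Put each of these cubes on the list $G$ times.

The list has $\nu\le(14+7\cdot3^7)G\le16000G$ members. Let $\bar x$ be the average of their centers. Given $a$, put $y_h=aU_h$. At most $G$ rows share a position, so (4.4) and (4.5) give
$$\|Ay-(ad)e_1\|_1\le\sum_{h\ge2}|ad_h|+G\sum_{p}\sum_{\sigma\ne0}|ad^0_{p,\sigma}|\le2\nu(\beta-a\bar x).$$
Since $M=mG$, we have $M/(2\nu)\ge m/32000$. □

### 4.4. Proof of Theorem 1

First choose a multiple $M$ of 6, with $M=\Theta(n^2)$ and $M\le n^2$, so that the model of Lemma 3 has at most $n/2$ nodes. For $k\ge4$, a triangle has at most $\lfloor k/2\rfloor+1$ edges. Lemma 2 gives rank $\Omega(n^2)$ for some $\Delta=2^{\Omega(n^2)}$.

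Next, let $K\ge1$ be a constant such that the model of Lemma 6 has at most $KmL$ nodes and its circuits have at most $Km\log L$ edges. Put $\lambda=\log(n/k)\ge1$. Choose a constant $0<\theta\le1/(2K)$ with
$$K\theta\,(2+\log(1/\theta))\le1/2.$$
If $\theta k/\lambda<42$, the bound $\Omega(n^2)$ already suffices. Otherwise, let $m$ be the largest multiple of 42 not exceeding $\theta k/\lambda$, and put $L=\lfloor n/(2Km)\rfloor$. Then
$$m\ge\frac{\theta k}{2\lambda},\qquad 2\le L\le\frac{2^\lambda\lambda}{\theta},\qquad\frac{n}{4K}\le mL\le\frac{n}{2K}.$$
It follows that $\log L\le\lambda(2+\log(1/\theta))$. The model therefore has at most $n/2$ nodes, its circuits have at most $k/2$ edges, and $M=m^2L^2=\Theta(n^2)$. Lemma 2 gives rank $\Omega(mn^2)=\Omega(kn^2/\lambda)$, again for some $\Delta=2^{\Omega(n^2)}$.

Decreasing $\Delta$, or passing to a larger polytope with the same integer hull, cannot decrease the rank. Taking the larger of the two bounds and a sufficiently small $c$ proves the theorem. □

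## 5. Conclusions

For large $n$ and $4\le k\le n/2$, one cardinality constraint raises the rank of the circuit polytope from zero to within a factor $O(\min\{k,\log(n/k)\})$ of the upper bound $O(kn^2)$. Further classes of facets with coefficients of $o(n^2)$ bits can neither complete the description in [3] nor avoid this lower bound.

We have not determined the exact order of the rank when both $k$ and $n/k$ are unbounded. Our bounds also concern the exact integer hull. The surviving points are exponentially close to it, so the results are consistent with the practical value of the inequalities reported in [3].

## A. Proof of the upper bound

We follow the induction of Eisenbrand and Schulz [8] and the choice of scales of Del Pia [7], keeping track of $k$. Two known facts are used. The closure of a rational polytope $Q$ is a rational polytope, and $F'=Q'\cap F$ for every face $F$ of $Q$ [13]. A rational polytope in $[0,1]^N$ without integer points has empty $N$-fold closure [5]. In particular, we may assume $Q_I\ne\emptyset$.

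By Cramer's rule and Hadamard's inequality, $Q_I$ is described by inequalities with integral normals $a$ satisfying
$$\|a\|_\infty\le(k+1)^{(N+1)/2}\le4^T,$$
where $T=O(N\log(k+1))$ is an integer. Fix such a normal.

For $0\le j\le T$, choose $\lambda_j\in[\frac23\,4^{j-T},\frac43\,4^{j-T}]$ and $a^j\in\mathbb Z^N$ to minimize $\eta_j=\|\lambda_ja-a^j\|_\infty\le1/2$. Take $\lambda_T=1$ and $a^T=a$.

For every integer $i\ge1$, at most $iN$ indices satisfy $\eta_j>2^{-i}$. Otherwise, partition $\mathbb R^N/\mathbb Z^N$ into $2^{iN}$ boxes of side $2^{-i}$. Two different subsets of these indices have sums $\sum_j4^{j-T}a$ in the same box. Up to sign, their difference is $\lambda a$, where $\lambda$ lies in the interval of the largest index $j$ on which the subsets differ. This contradicts $\eta_j>2^{-i}$. Hence
$$\sum_j\eta_j\le\sum_{i\ge2}iN2^{1-i}=3N.$$

Put $a^{-1}=0$, $r^0=a^0$, and $r^j=a^j-(\lambda_j/\lambda_{j-1})a^{j-1}$ for $j\ge1$. Then $\|r^0\|_\infty\le2$ and $\|r^j\|_\infty\le\eta_j+8\eta_{j-1}$. The integers $w_j=\lceil1+4k\|r^j\|_\infty\rceil$ therefore have sum $O(kN)$ and maximum $W=O(k)$.

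Call a vector *settled* on a face $\Phi$ of the cube at time $t$ if it has the same maximum over $Q^{(t)}\cap\Phi$ as over $Q_I\cap\Phi$, where $\max\emptyset=-\infty$. We claim that $a^j$ is settled on every $D$-dimensional face at time
$$N+DW+w_0+\dots+w_j.$$
This is clear if $D=0$, and it follows from the two facts above if $Q_I\cap\Phi=\emptyset$.

Otherwise, consider the time $w_j$ rounds earlier. By induction on $D+j$, the vector $a^{j-1}$ is then settled on $\Phi$, and $a^j$ is settled on the facets of $\Phi$. Since $|r^jx|\le k\|r^j\|_\infty$ on $Q$, the maximum of $a^jx$ exceeds the integer optimum on $\Phi$ by at most $2k\|r^j\|_\infty$.

One round makes this upper bound an integer $\alpha$. If $\alpha$ exceeds the integer optimum, the face on which $a^jx=\alpha$ misses every facet of $\Phi$. Some coordinate lies strictly between 0 and 1 throughout that face, so the face disappears in one round. One more round gives the bound $\alpha-1$. Thus $w_j$ rounds suffice, and the claim follows.

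Taking $D=N$ and $j=T$ proves Theorem 2. □

## References

1. Ajaykrishnan E S, Lokshtanov, D., Saurabh, S., Xue, J. (2026): After ETH: subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406
2. Bauer, P. (1997): The circuit polytope: facets. Mathematics of Operations Research **22**, 110–145
3. Bauer, P., Linderoth, J.T., Savelsbergh, M.W.P. (2002): A branch and cut approach to the cardinality constrained circuit problem. Mathematical Programming **91**, 307–348
4. Behrend, F.A. (1946): On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences **32**, 331–332
5. Bockmayr, A., Eisenbrand, F., Hartmann, M., Schulz, A.S. (1999): On the Chvátal rank of polytopes in the 0/1 cube. Discrete Applied Mathematics **98**, 21–27
6. Chvátal, V., Cook, W., Hartmann, M. (1989): On cutting-plane proofs in combinatorial optimization. Linear Algebra and its Applications **114/115**, 455–499
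7. Del Pia, A. (2026): A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210
8. Eisenbrand, F., Schulz, A.S. (2003): Bounds on the Chvátal rank of polytopes in the 0/1-cube. Combinatorica **23**, 245–261
9. Kaibel, V., Stephan, R. (2007): On cardinality constrained cycle and path polytopes. arXiv:0710.3036
10. Kovalev, M., Maurras, J.-F., Vaxès, Y. (2003): On the convex hull of the 3-cycles of the complete graph. Pesquisa Operacional **23**, 99–109
11. Newman, A. (2018): Small simplicial complexes with prescribed torsion in homology. arXiv:1707.09271
12. Rothvoß, T., Sanità, L. (2012): 0/1 polytopes with quadratic Chvátal rank. arXiv:1204.4753
13. Schrijver, A. (1980): On cutting planes. Annals of Discrete Mathematics **9**, 291–296
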